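# Worst-case iteration complexity of the hybrid CQ projection algorithm with line search for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hybrid CQ projection algorithm with Armijo-type line search that Dang, Xue and Wang proposed for the split feasibility problem. Fix any admissible parameters, and consider consistent problems with $\|A\|\ge1$. The worst-case number of iterations needed to meet the algorithm's stopping criterion, with a small tolerance $\varepsilon$ relative to the initial distance to the solution set, has exact order $\|A\|^4\varepsilon^{-2}$. This is the square of the bound for the classical CQ algorithm. The lower bound comes from polyhedral problems in three variables whose iterates we determine exactly. The factor $\|A\|^4$ persists at a fixed relative accuracy, on problems where the CQ algorithm converges linearly at a rate independent of $\|A\|$. For fixed $\|A\|\ge 1$, a relative feasibility error $\varepsilon$ requires order $\varepsilon^{-4}$ iterations in the worst case.

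**MSC:** 47J25; 65K05; 90C25; 90C60

**Keywords:** split feasibility problem; hybrid projection algorithm; Armijo-type line search; iteration complexity; lower bound

## 1 Introduction

Let $C\subset\Re^N$ and $Q\subset\Re^M$ be nonempty closed convex sets, and let $A$ be a real $M\times N$ matrix. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Gamma:=\{x\in C\mid Ax\in Q\}.$$
We assume throughout that $\Gamma\ne\emptyset$. With $F(x):=A^T(I-P_Q)Ax$ and $L:=\|A\|^2$, the CQ algorithm of Byrne [2] with its standard stepsize is
$$\hat x^{k+1}=P_C\big(\hat x^k-F(\hat x^k)/L\big).\tag{1.1}$$

To avoid computing $\|A\|$, Dang, Xue and Wang [3] combined two devices. The first is a search for a separating hyperplane along a feasible direction, as in [4, 5]. The second is the hybrid step of [6, 7], in which the initial point is projected onto an outer approximation of $\Gamma$. They proved convergence to $P_\Gamma(x^0)$ and argued that the hybrid step speeds up the method, but gave no rate.

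The closest quantitative work that we know is by Pang [8]. Under a linear metric inequality, he proved that Haugazeau's method approaches the optimal value of the best approximation problem at the rate $O(1/k)$, and he showed that this order occurs for two halfplanes. We use the mechanism of his example: a short step along the boundary of the hybrid halfspace gains only the square of its length. His lower bounds concern cuts obtained directly from the constraints. Here the cuts must come from a single gradient mapping and must pass the line-search test, and the dependence on $\|A\|$ is the main question.

Put $R:=\operatorname{dist}(x^0,\Gamma)$ and $e(x,\mu):=x-P_C(x-\mu F(x))$. We consider the two criteria
$$\|e(x^k,\mu_k)\|\le\varepsilon R,\qquad\qquad \operatorname{dist}(Ax^k,Q)\le\varepsilon\|A\|R.\tag{1.2}$$
The first is the stopping rule of [3], normalized by $R$, where $\mu_k$ is the stepsize of the algorithm. The second is unchanged when $A$ and $Q$ are multiplied by a common factor. Let $K_1(a,\varepsilon)$ and $K_2(a,\varepsilon)$ be the suprema of the first index at which the respective criterion holds. The suprema run over all dimensions, all consistent problems with $\|A\|=a$, and all $x^0\in C$.

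For every choice of the parameters of the algorithm, we find $c_1,c_2,\varepsilon_0>0$ such that, for all $a\ge1$ and $0<\varepsilon\le\varepsilon_0$,
$$c_1a^4\varepsilon^{-2}\le K_1(a,\varepsilon)\le c_2a^4\varepsilon^{-2},\tag{1.3}$$
$$c_1\big(\varepsilon^{-4}+a^4\varepsilon^{-2}\big)\le K_2(a,\varepsilon)\le c_2\big(a^2\varepsilon^{-4}+a^4\varepsilon^{-2}\big).\tag{1.4}$$
The two sides of (1.4) have the same order when $a$ is bounded and when $a\ge1/\varepsilon$. For fixed $\varepsilon$, both have order $a^4$. The corresponding bounds for (1.1) are $O(a^2\varepsilon^{-1})$ and $O(\varepsilon^{-2})$.

Section 2 collects the tools. Section 3 states the algorithm and proves the upper bounds. Section 4 constructs the examples that give the lower bounds, and Section 5 discusses what remains open.

## 2 Preliminaries

Write $a:=\|A\|$ and $f(x):=\frac12\operatorname{dist}(Ax,Q)^2$. The next lemma lists standard facts; see [2] and [9, Chapters 6 and 10].

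**Lemma 2.1** *The following statements hold.*

(1) *For a closed convex set $\Omega$ and $z\in\Omega$, we have $z=P_\Omega(x)$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in\Omega$.*

(2) *The function $f$ is convex, and its gradient $F$ is $L$-Lipschitz. Moreover, $\|F(x)\|^2\le2Lf(x)$, and $\langle F(x),x-x^*\rangle\ge2f(x)$ for $x^*\in\Gamma$.*

(3) *As functions of $\mu>0$, $\|e(x,\mu)\|$ is nondecreasing and $\|e(x,\mu)\|/\mu$ is nonincreasing.*

(4) *The iterates (1.1) with $\hat x^0=x^0\in C$ satisfy $f(\hat x^k)\le LR^2/(2k)$ for $k\ge1$, and $f(\hat x^{k+1})\le f(\hat x^k)-\frac L2\|\hat x^{k+1}-\hat x^k\|^2$.*

**Remark 2.1** By (4), the CQ algorithm meets the second criterion in (1.2) after $\lceil\varepsilon^{-2}\rceil$ steps. Summing the descent inequality over $n\le k<2n$ gives an index with $\|e(\hat x^k,1/L)\|\le R/n$. If $a\ge1$, then by (3) the first criterion is met, for all $\mu\le1$ at once, within $2\lceil a^2/\varepsilon\rceil$ steps.

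The next lemma lets us prescribe $F$ at chosen points. It is a version for distance functions of the interpolation idea used for smooth convex functions in [10].

Let $\lambda>0$, and let $\mathcal G$ be a finite set of affine functions on $\Re^N$ with $\|\nabla g\|\le\lambda/\sqrt2$. We say that $g\in\mathcal G$ *dominates at* $x$ if $g(x)>0$ and
$$g(x)-g'(x)\ge\lambda^{-2}g(x)\|\nabla g-\nabla g'\|^2\quad\text{for all }g'\in\mathcal G.\tag{2.1}$$
These inequalities are affine in $x$, so the set where $g$ dominates is convex. Put
$$F_g(x):=L\lambda^{-2}g(x)\nabla g.$$

**Lemma 2.2** *Let $\nu_g:=(\lambda^2-\|\nabla g\|^2)^{1/2}$, and define*
$$Ax:=a(x,0),\qquad Q:=a\{(x,\zeta)\in\Re^{N+1}\mid g(x)+\nu_g\zeta\le0\text{ for all }g\in\mathcal G\}.$$
*Then $Ax\in Q$ if and only if $g(x)\le0$ for all $g\in\mathcal G$, and $\operatorname{dist}(Ax,Q)\ge ag(x)/\lambda$ for each $g\in\mathcal G$. If $g$ dominates at $x$, then $F(x)=F_g(x)$.*

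*Proof* The vectors $n_g:=(\nabla g,\nu_g)/\lambda$ are unit normals of the halfspaces defining $Q$. This gives the first two assertions.

Since $\|\nabla g\|\le\nu_g$, we have
$$|\nu_g-\nu_{g'}|=\frac{\big|\|\nabla g\|^2-\|\nabla g'\|^2\big|}{\nu_g+\nu_{g'}}\le\|\nabla g-\nabla g'\|.$$
Hence $\frac12\|n_g-n_{g'}\|^2\le\lambda^{-2}\|\nabla g-\nabla g'\|^2$. At the point $(x,0)-\lambda^{-1}g(x)n_g$, the constraint indexed by $g'$ has the value
$$g'(x)-g(x)+\tfrac12g(x)\|n_g-n_{g'}\|^2.$$
This is nonpositive by (2.1), and it is zero for $g'=g$. The point is therefore the projection of $(x,0)$ onto $Q/a$, and the formula for $F$ follows. □

## 3 Algorithm and complexity analysis

The following is the method of [3]. We write $\eta_{-1}$ for the initial stepsize and correct a misprinted exponent in the test.

**Algorithm 3.1**

Step 0. Take $x^0\in C$, $\eta_{-1}>0$, $\gamma,\sigma\in(0,1)$ and $\theta>1$. Put $k=0$.

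Step 1. Put $\mu_k=\min\{\theta\eta_{k-1},1\}$, $z^k=P_C(x^k-\mu_kF(x^k))$ and $e_k=x^k-z^k$. Stop if $e_k=0$.

Step 2. Let $m_k$ be the least integer $m\ge0$ with
$$\langle F(x^k-\gamma^m\mu_ke_k),e_k\rangle\ge\frac{\sigma}{\mu_k}\|e_k\|^2.\tag{3.1}$$
Put $\eta_k=\gamma^{m_k}\mu_k$ and $y^k=x^k-\eta_ke_k$.

Step 3. Put $x^{k+1}=P_{C\cap H_k^1\cap H_k^2}(x^0)$, where
$$H_k^1=\{x\mid\langle x-y^k,F(y^k)\rangle\le0\},\qquad H_k^2=\{x\mid\langle x-x^k,x^0-x^k\rangle\le0\}.$$
Increase $k$ by one and return to Step 1.

From now on $L\ge1$. All constants, including those implicit in $O(\cdot)$, depend only on $\eta_{-1},\gamma,\sigma,\theta$. The letter $c$ denotes a positive constant that may change from line to line. If the algorithm stops, then $x^k\in\Gamma$ and both criteria hold. The following lemmas concern the iterations that are actually performed.

Let $x^*:=P_\Gamma(x^0)$. Lemma 2.1(2) gives $\Gamma\subset H_k^1$, and induction with Lemma 2.1(1) gives $\Gamma\subset H_k^2$. Thus $\|x^k-x^0\|\le R$. Every $x\in H_k^2$ satisfies $\|x-x^k\|^2\le\|x-x^0\|^2-\|x^k-x^0\|^2$. Taking $x=x^*$ and $x=x^{k+1}$, we obtain the familiar estimates
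$$\|x^k-x^*\|\le R,\qquad\sum_k\|x^{k+1}-x^k\|^2\le R^2.\tag{3.2}$$

Define $\alpha_k:=L\eta_k\mu_k$ and
$$\delta_k:=\langle F(y^k),x^k-y^k\rangle\ge\sigma\frac{\eta_k}{\mu_k}\|e_k\|^2.\tag{3.3}$$
A single stepsize can be very small, so we estimate the stepsizes on average.

**Lemma 3.1** *We have $\eta_k\ge c/L$. There is a constant $n_0\ge1$ such that, for $n\ge n_0L$,*
$$\sum_{k<n}\frac{\eta_k}{\mu_k}\ge cn,\qquad\#\{k<n\mid\alpha_k\ge c_0\}\ge cn,$$
*where $c_0:=\min\{\gamma(1-\sigma),\theta^{-2}\}$.*

*Proof* Lemma 2.1(1) gives $\langle F(x^k),e_k\rangle\ge\|e_k\|^2/\mu_k$. Hence a trial step $\eta$ passes (3.1) whenever $L\eta\mu_k\le1-\sigma$. In particular, $m_k\ge1$ implies $\alpha_k>\gamma(1-\sigma)$. Since $\eta_k\le\mu_{k+1}\le\theta\eta_k$, induction yields $\eta_k\ge\min\{\mu_0,c_0/L\}$.

By the inequality of arithmetic and geometric means, for $n\ge L$,
$$\frac1n\sum_{k<n}\frac{\eta_k}{\mu_k}\ge\frac1\theta\Big(\frac{\mu_n}{\mu_0}\Big)^{1/n}\ge c.$$

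Now let $\Phi_k:=|\ln(a\mu_k)|$. If $\alpha_k<c_0$, then $m_k=0$ and $a\mu_k<1/\theta$. Thus $\mu_{k+1}=\theta\mu_k$ and $\Phi_{k+1}=\Phi_k-\ln\theta$. If $\alpha_k\ge c_0$, then
$$c_0/(a\mu_k)\le a\mu_{k+1}\le\theta a\mu_k,$$
so $\Phi_{k+1}\le\Phi_k+\ln(1/c_0)$. As $\Phi_n\ge0$, the second case occurs at least $(n\ln\theta-\Phi_0)/\ln(\theta/c_0)$ times. It remains to note that $\Phi_0\le\ln a+|\ln\mu_0|$. □

**Lemma 3.2** *We have $\sum_k\delta_k\le3L^2R^2/\sigma$.*

*Proof* Let $D_k:=x^{k+1}-x^k$. Since $x^{k+1}\in H_k^1$, we have $\langle F(y^k),D_k\rangle\le-\delta_k$. The Lipschitz continuity of $F$, Young's inequality and (3.3) give
$$\begin{aligned}f(x^{k+1})-f(x^k)&\le\langle F(x^k),D_k\rangle+\tfrac L2\|D_k\|^2\\&\le-\delta_k+L\eta_k\|e_k\|\|D_k\|+\tfrac L2\|D_k\|^2\\&\le-\tfrac12\delta_k+\tfrac L2\big(1+\alpha_k/\sigma\big)\|D_k\|^2.\end{aligned}$$
Sum over $k$, and use (3.2), $\alpha_k\le L$ and $f(x^0)\le LR^2/2$. □

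**Theorem 3.1** *The upper bounds in (1.3) and (1.4) hold for all $a\ge1$ and $0<\varepsilon\le1$.*

*Proof* It suffices to consider $n\ge n_0L$. If the first criterion fails for all $k<n$, then (3.3) and Lemma 3.1 give $\sum_{k<n}\delta_k\ge cn\varepsilon^2R^2$. Lemma 3.2 yields $n=O(L^2\varepsilon^{-2})$.

Suppose that the second criterion fails for all $k<n$. By Lemma 2.1(1) and (3.2),
$$\mu_k\langle F(x^k),z^k-x^*\rangle\le\langle e_k,z^k-x^*\rangle\le\langle e_k,x^k-x^*\rangle\le R\|e_k\|.$$
Consequently,
$$L\varepsilon^2R^2<2f(x^k)\le\langle F(x^k),e_k\rangle+R\|e_k\|/\mu_k.$$
One of the two terms on the right is at least $L\varepsilon^2R^2/2$. If it is the second, then (3.3) gives $\delta_k\ge\sigma\alpha_kL\varepsilon^4R^2/4$. If it is the first, then $\delta_k\ge c\varepsilon^2R^2$, because
$$\langle F(x^k),e_k\rangle\le\frac{\delta_k}{\eta_k}+L\eta_k\|e_k\|^2\le\Big(\frac1{\eta_k}+\frac L\sigma\Big)\delta_k=O(L\delta_k).$$
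Thus at least $cn$ indices satisfy $\delta_k\ge cR^2\min\{L\varepsilon^4,\varepsilon^2\}$. Lemma 3.2 gives $n=O(L\varepsilon^{-4}+L^2\varepsilon^{-2})$. □

## 4 Worst-case examples

In our examples $C$ is a cone, its vertex is the only solution, and $x^0$ lies on one of its edges. After an initial phase, two steps alternate and the line search always accepts its first trial. One step moves the iterate off the edge by a small relative displacement $d$. The other returns it to the edge, closer to the vertex by the factor $1-\|d\|^2$. The aim is to make $\|d\|$ smaller than $\|e_k\|$ by a factor of order $L$.

Points of $\Re^3$ are written $x=(t,u,v)$, and $t,u,v$ also denote the coordinate functions. Given $L\ge1$, $\lambda>0$ and $0<\rho<1$, put
$$\iota:=\frac{1-\sigma}4,\quad\beta:=\frac\iota{25},\quad s:=L\lambda^2,\quad E:=(1,0,0),\quad W:=(1,\rho,0).$$
Note that $\iota<1/4$, $\beta<1/100$ and $(1+\iota)\sigma<1$. For a linear form $g$, let $\nabla_\perp g:=\nabla g-g(E)E$.

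**Definition 4.1** Suppose that $\beta\rho\le s$. A *cycle* consists of

- a polyhedral cone $C\subset\{v\ge0,\ \|x\|\le\sqrt2\,t\}$ containing $E$ and $W$;
- a set $\mathcal G=\{X,Z,X',Y\}$ of linear forms, not necessarily distinct, with $\|\nabla g\|\le\iota\lambda/4$;
- a nonzero vector $d\perp E$.

The four points
$$p:=E,\quad q:=P_C(p-F_X(p)),\quad p':=E+d,\quad q':=P_C(p'-F_{X'}(p'))$$
must lie in $C\cap\{t\le1\}$, within distance $2\rho$ of $E$, and the following conditions must hold.

(C1) $X,Z,X',Y$ dominate at $p,q,p',q'$, respectively. All forms in $\mathcal G$ are at most $(1+\iota/4)\lambda^2$ at these points.

(C2) $\langle F_Z(q),p-q\rangle\ge\sigma\|p-q\|^2$ and $\langle F_Y(q'),p'-q'\rangle\ge\sigma\|p'-q'\|^2$. Both $\|p-q\|$ and $\|p'-q'\|$ are at least $\beta\rho$.

(C3) $Z(p')=Z(q)$, and $d=-r\nabla_\perp Z$ for some $r>0$ with $rZ(E)\le1$.

(C4) $Y=\omega(t+bu)+b_1v$, $Y\ge\omega t$ on $C$, and $Y(q')=(1-\|d\|^2)\omega$. Here
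$$(1-\iota/4)\lambda^2\le\omega\le\lambda^2,\quad b_1\ge0,\quad0\le b\le2,\quad b^2\le\iota L/16,\quad b\rho\le(1+\iota/4)s.$$

(C5) For all $g\in\mathcal G$, $(Y-g)(W)\ge5\|\nabla g-\nabla Y\|^2$ and $(g-Y)(E)\le4(Y-g)(W)$.

(C6) For each of the four points $x$ and its dominating form $g$,
$$(g-Y)(x)+\omega b\,u(x)\ge(1+\iota)\omega b\rho+5\|\nabla g-\nabla Y\|^2.$$
The point $q'$ is exempt from (C6) if it is a multiple of $W$.

Conditions (C1)–(C4) produce the alternation. Conditions (C5) and (C6) serve to attach the initial phase. Our first cycle will be used when $L$ is bounded.

**Example 4.1** *For all $L\ge1$ and sufficiently small $\rho$, there is a cycle with $s=3\beta\rho/2$ and $\|d\|\le2\rho$.*

Here $o(1)$ refers to $\rho\to0$, uniformly in $L$. Let $C=\{u\ge0,\ v\ge0,\ u+v\le t\}$, $\lambda^2=s/L$, and
$$X=Z=\lambda^2\big((1+s)t-\beta u\big),\qquad X'=Y=\lambda^2(t+bu).$$
Take $d=(0,d_1,0)$ with $\beta d_1=s(1+s)((1+s)^2+\beta^2)$. Choose $b$ so that
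$$(1+bd_1)\big(1-s(1+b^2)\big)=1-d_1^2.\tag{4.1}$$
After subtracting $1$ and dividing by $s$, this equation tends to $(b-\beta)(1/\beta-b)=0$, locally uniformly in $b$. It therefore has a solution $b=\beta+o(1)$.

The two gradient steps stay in $C$, so
$$q=p-s(1+s)(1+s,-\beta,0),\qquad q'=p'-s(1+bd_1)(1,b,0).$$
The choice of $d_1$ gives (C3), with $rZ(E)=(1+s)d_1/\beta=o(1)$. Equation (4.1) gives (C4). Up to $o(1)$, we have the following values.

| | $p$ | $q$ | $p'$ | $q'$ | $W$ |
|---|---|---|---|---|---|
| $bu/s$ | $0$ | $\beta^2$ | $1+\beta^2$ | $1$ | $2/3$ |
| $(Z-Y)/(s\lambda^2)$ | $1$ | $1-2\beta^2$ | $-1-2\beta^2$ | $-1$ | $-1/3$ |

Both forms equal $(1+o(1))\lambda^2$ at these points, and their gradients are $O(\lambda^2)$. Since $\lambda^2\le s$, we also have $\|\nabla Z-\nabla Y\|^2\le(4\beta^2+o(1))s\lambda^2$. The table now gives (C1) and (C5). It gives (C6) as well, because $1-\beta^2>\frac56+20\beta^2$.

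Finally, $F_Z(q)=(1+o(1))(p-q)$ and $F_Y(q')=(1+o(1))(p'-q')$, and both steps have length at least $s$. This proves (C2). □

The second cycle gains the factor $L$. A displacement of order $\rho/L$ switches the projected gradient point from one edge of $C$ to another, at distance of order $\rho$.

**Example 4.2** *For sufficiently large $L$ and sufficiently small $\rho$, there is a cycle with $\lambda^2=\rho/L+\beta^2\rho^2$ and $\|d\|=O(\rho/L)$.*

Here $o(1)$ refers to $\rho+1/L\to0$, with no relation between $\rho$ and $L$. Put
$$V:=(1,-\rho,\rho),\qquad\varphi:=(u+v)/\rho,\qquad\psi:=v/\rho,\qquad B:=\beta^2\rho^2.$$
Then $x=(t-\varphi-\psi)E+\varphi W+\psi V$. Let $C$ be the cone generated by $E,V,W$. We shall use
$$\lambda^2=\rho/L+B,\qquad s\ge\rho,\qquad\rho^2/L=o(B),\qquad\rho\lambda^2=o(B).$$
We define the four forms in turn.

*The form $X$.* Let
$$X:=\lambda^2t-B(\varphi+\psi)+3\rho^2\varphi/L.$$
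Then $F_X(p)=L\nabla X$ and $LX(V)=\rho$. With $\tau_1:=(1-\rho)/(1+2\rho^2)$, the vector $\nu:=p-F_X(p)-\tau_1V$ satisfies
$$\langle\nu,V\rangle=0,\qquad\langle\nu,W-V\rangle=3\rho^2(\tau_1-1)<0,\qquad\langle\nu,E-V\rangle=2\rho^2\tau_1-LB<0.$$
Hence $q=\tau_1V$.

*The form $Z$.* Let
$$Z:=(\lambda^2-\beta B)t-2\beta B\varphi+b_2\psi,$$
where $b_2$ is determined by $Z(p)-Z(q)=24\rho^2/L$. Since $1-\tau_1=O(\rho)$, we have $b_2=o(B)$. Put
$$r:=\frac{24\rho^2}{L\|\nabla_\perp Z\|^2},\qquad d:=-r\nabla_\perp Z=\frac{6\rho}{\beta^3L}\big(0,\,1+o(1),\,1+o(1)\big).\tag{4.2}$$
Then $r=O(1/L)$, so (C3) holds. The numbers $\varphi(d)$ and $\psi(d)$ are positive and $O(1/L)$, so $p'\in C$.

*The form $X'$.* Let
$$X':=X+\frac{6\rho^2}L\Big(\psi-\frac{\psi(d)}2\,t\Big).$$
We have $X'(p')=\lambda^2+o(B)$, so $F_{X'}(p')=\vartheta L\nabla X'$ with $\vartheta=1+o(1)$. Choose $\tau_2$ so that $\nu':=p'-F_{X'}(p')-\tau_2W$ is orthogonal to $W$. Since $LX'(W)=\rho+O(\rho^2)$, we get $\tau_2=1-(1+o(1))\rho$. Furthermore,
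$$\langle\nu',V-W\rangle=(2\tau_2-3\vartheta+o(1))\rho^2<0,\qquad\langle\nu',E-W\rangle=-\vartheta LB+O(\rho^2)<0.$$
Hence $q'=\tau_2W$.

*The form $Y$.* Let $\omega:=\lambda^2-2\beta B$ and
$$Y:=\omega(t+b\rho\varphi)+\tfrac12\beta B\psi,\qquad\text{where}\quad\tau_2(1+b\rho)=1-\|d\|^2.$$
Then $b=1+o(1)$, and (C4) follows.

*Domination.* Up to $o(1)$, the values of $(g-\lambda^2t)/B$ are as follows.

| $g$ | at $p$ and $p'$ | at $V$ and $q$ | at $W$ and $q'$ |
|---|---|---|---|
| $X,\ X'$ | $0$ | $-1$ | $-1$ |
| $Z$ | $-\beta$ | $-\beta$ | $-3\beta$ |
| $Y$ | $-2\beta$ | $-3\beta/2$ | $-2\beta$ |

For $g,g'\in\mathcal G$, the definitions give
$$\|\nabla g\|\le3B/\rho+\lambda^2\le\iota\lambda/4,\qquad5\|\nabla g-\nabla g'\|^2\le45\beta^2B\le0.45\,\beta B.$$
In each column the largest entry exceeds the others by at least $\beta/2$. The terms $\omega b\rho$ and $\omega b\,u(x)$ in (C6) are $o(B)$. This proves (C5), (C6) and (C1), except for the comparison of $X$ with $X'$. That comparison follows from
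$$(X-X')(p)=(X'-X)(p')=\Big(\frac{18}{\beta^3}+o(1)\Big)\frac{\rho^2}{L^2},\qquad\|\nabla X-\nabla X'\|^2=(36+o(1))\frac{\rho^2}{L^2}.$$

*The line-search test.* We have $\|p-q\|^2=(3+o(1))\rho^2$ and $\|p'-q'\|^2=(2+o(1))\rho^2$. By (4.2),
$$Y(p')-Y(q')\ge Y(d)\ge\tfrac12\beta B\psi(d)=(3+o(1))\rho^2/L.$$
Both $Z(q)$ and $Y(q')$ exceed $0.9\lambda^2$. Therefore
$$\langle F_Z(q),p-q\rangle\ge21\rho^2,\qquad\langle F_Y(q'),p'-q'\rangle\ge(2.7+o(1))\rho^2,$$
which proves (C2). □

It remains to bring the algorithm into a cycle. We add one affine function $g_*$ with $\|\nabla g_*\|\le\lambda/\sqrt2$ and $g_*(0)<0$, and build $A$ and $Q$ from $\mathcal G\cup\{g_*\}$ by Lemma 2.2. By (C4),
$$\Gamma=\{0\},\qquad\operatorname{dist}(Ax,Q)\ge\tfrac12a\lambda\|x\|\quad(x\in C).\tag{4.3}$$
We start at $x^0=TE$, so that $R=T$. Since $Y\ge\omega t$ on $C$,
$$P_{C\cap\{Y\le\omega\tau\}}(TE)=\tau E\qquad(0<\tau<T).\tag{4.4}$$

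Call $(g_*,T)$ an *entrance* if there are $n$ and $\tau_0\in[cT,T/2]$ with the following properties.

(E1) $x^{n+1}=\tau_0E$ and $\mu_{n+1}=1$.

(E2) $\|x^k\|\ge cT$ and $\|e_k\|\ge c\rho T$ for $k\le n$.

(E3) For $0<\tau\le\tau_0$, the forms $X,Z,X',Y$ dominate in $\mathcal G\cup\{g_*\}$ at $\tau p,\tau q,\tau p',\tau q'$, respectively.

**Lemma 4.1** *For a cycle with an entrance, and for every $j\ge0$,*
$$x^{n+1+2j}=\tau_0(1-\|d\|^2)^jE,\qquad x^{n+2+2j}=\tau_0(1-\|d\|^2)^j(E+d).$$
*In particular, $\|x^k\|\ge cR$ and $\|e_k\|\ge c\rho R$ for all $k\le\|d\|^{-2}$.*

*Proof* Suppose that $x^k=\tau E$ and $\mu_k=1$, with $0<\tau\le\tau_0$. By homogeneity, (E3) and (C2), we have $y^k=z^k=\tau q$ and $\mu_{k+1}=1$. Thus $H_k^1=\{Z\le\tau Z(q)\}$ and $H_k^2=\{t\le\tau\}$. By (C3), the point $\tau p'\in C$ lies on both boundaries, and
$$x^0-\tau p'=\big(T-\tau-\tau rZ(E)\big)E+\tau r\nabla Z.$$
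Both coefficients are nonnegative, so $x^{k+1}=\tau p'$.

In the same way, $y^{k+1}=\tau q'$ and $\mu_{k+2}=1$. By (C4) and (4.4), the point of $C\cap H_{k+1}^1$ nearest to $x^0$ is $x:=\tau(1-\|d\|^2)E$. It belongs to $H_{k+1}^2$, since
$$\langle x-x^{k+1},x^0-x^{k+1}\rangle=-\tau(T-2\tau)\|d\|^2\le0.$$
Hence $x^{k+2}=x$. The last assertion follows from (E2), (C2) and $(1-\|d\|^2)^j\ge1-j\|d\|^2$. □

We construct entrances separately for small and for large $s$.

**Lemma 4.2** *There is $s_0>0$ such that every cycle with $s\le s_0$ has an entrance.*

*Proof* Here $o(1)$ refers to $s\to0$, uniformly over all cycles. Recall that $\rho=O(s)$ and $\lambda^2\le s$. The iterates will travel along the segment from $x^0$ to $W$.

*Construction.* Put
$$\chi:=(1+\iota)\omega,\qquad\Delta:=\tfrac12\iota L\omega^2,\qquad h:=\frac{Y(W)-\Delta}\chi,\qquad\kappa:=\frac{L\chi^2}{\lambda^2}.$$
Then $h=(1+\iota)^{-1}+o(1)$ and $s\le\kappa\le2s$. Let $\bar\mu_k:=\min\{\theta^k\mu_0,1\}$, and let $n$ be the first index for which
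$$\xi_0:=h\prod_{k=0}^n(1-\kappa\bar\mu_k^2)^{-1}\ge h+4.$$
Then $\xi_0=h+4+o(1)$ and $n\to\infty$, so $\bar\mu_n=1$ for small $s$. Choose $T>1$ with $\|TE-W\|=\xi_0-h$; thus $T=5+o(1)$. Let $w$ be the unit vector along $TE-W$, and define
$$\xi(x):=h+\langle w,x-W\rangle,\qquad g_*:=\chi\xi+b_1v.$$
We have $g_*(0)=(-\iota+o(1))\omega<0$. Finally, put
$$\xi_{k+1}:=(1-\kappa\bar\mu_k^2)\xi_k,\qquad\bar x^k:=W+(\xi_k-h)w.$$
Then $\bar x^0=TE$, $\bar x^{n+1}=W$, and
$$\xi_n-h=(1+\iota+o(1))L\omega^2/\lambda^2.\tag{4.5}$$

*A comparison rule.* By construction,
$$g_*(x)-Y(x)=-\Delta+\langle J,x-W\rangle,\qquad J=\omega\big(\iota+O(\rho),\,-b+O(\rho),\,0\big).\tag{4.6}$$
In particular, $\|\nabla g_*\|\le(\iota/4+o(1))\lambda$. Condition (C4) gives $\|J\|^2\le(\frac58+o(1))\Delta$. For $g\in\mathcal G$, put $\Delta_g:=\Delta+5\|\nabla g-\nabla Y\|^2$. Then
$$\|\nabla g-\nabla g_*\|^2\le\tfrac43\|J\|^2+4\|\nabla g-\nabla Y\|^2\le\big(\tfrac56+o(1)\big)\Delta_g.$$
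This gives the following rule. If one of $g(x)$ and $g_*(x)$ lies in $(0,1.1\lambda^2]$ and exceeds the other by at least $(1-o(1))\Delta_g$, then it satisfies (2.1) against the other. In particular, by (C5) and (4.6), $Y$ dominates at $W$.

*Domination on the segment.* By (4.5) and (4.6), $(g_*-Y)(\bar x^n)\ge\Delta$. The point $\bar x^n$ is a convex combination of $W$ and $TE$ with weight $o(1)$ on $TE$. Hence (C5) gives
$$(Y-g)(\bar x^n)\ge(5-o(1))\|\nabla g-\nabla Y\|^2.$$
By the rule, $g_*$ dominates at $\bar x^n$.

At $\bar x^0$ we have, for $g\in\mathcal G$,
$$g_*=(5+4\iota+o(1))\omega\ge\big(5+\tfrac52\iota-o(1)\big)\lambda^2,\qquad g\le\big(5+\tfrac54\iota+o(1)\big)\lambda^2.$$
The right side of (2.1) is at most $(\frac32\iota^2+o(1))\lambda^2$. Thus $g_*$ dominates at $\bar x^0$, and by convexity on all of $[\bar x^0,\bar x^n]$.

*The iterates.* Suppose that $x^k=\bar x^k$ and $\mu_k=\bar\mu_k$ for some $k\le n$. The vector $F(x^k)$ is $\kappa\xi_kw$ plus a nonnegative multiple of $(0,0,1)$. Since $(1-\kappa)\xi_k\ge h$, the point $x^k-\mu_k\kappa\xi_kw$ lies in $[x^0,W]\subset C$. As $C\subset\{v\ge0\}$, this point is $z^k$. Thus $e_k=\mu_k\kappa\xi_kw$, and the bounds in (E2) hold at $k$.

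If $k<n$, the first trial point $\bar x^{k+1}$ is accepted because $1-\kappa\ge\sigma$. It belongs to $C\cap H_k^1\cap H_k^2$. It is also the point nearest to $x^0$ in the larger set $\{\xi\le\xi_{k+1}\}$. Hence $x^{k+1}=\bar x^{k+1}$ and $\mu_{k+1}=\bar\mu_{k+1}$.

If $k=n$, the first trial point is $W$. By (4.5),
$$\langle F(W),e_n\rangle/\|e_n\|^2=(1+\iota)^{-1}+o(1)>\sigma.$$
So $y^n=W$ and $\mu_{n+1}=1$. Put $\tau_0:=Y(W)/\omega=1+b\rho$. Since $(1+\iota)(1-\iota/4)^2>1+\iota/4$, (C4) and (4.5) give
$$\xi(\tau_0E)-h=b\rho+O(\rho^2)<\xi_n-h.$$
Thus $\tau_0E\in H_n^2$, and (4.4) proves (E1).

*Property (E3).* Only the comparisons with $g_*$ need checking. They are affine in $\tau$ and hold at $\tau=0$, so it suffices to take $\tau=\tau_0$. Let $x$ be one of the four points, with dominating form $g$, and suppose that (C6) holds at $x$. We have $t(\tau_0x)-1\le b\rho$ and $\|\tau_0x-W\|=O(\rho)$. By (4.6),
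$$(g-g_*)(\tau_0x)\ge\tau_0\big[(g-Y)(x)+\omega b\,u(x)\big]-(1+\iota)\omega b\rho+\Delta-O(\omega\rho^2).$$
Since $\tau_0\ge1$ and $\omega\rho^2=o(\Delta)$, the right side is at least $(1-o(1))\Delta_g$, and the rule applies. In the exempt case, $\tau_0q'=(1-\|d\|^2)W$ lies between $0$ and $W$, and the comparison holds at both of these points. □

**Lemma 4.3** *There is $s_1>s_0$ such that, for sufficiently large $L$ and sufficiently small $\rho$, the cycle of Example 4.2 has an entrance whenever $s\ge s_1$.*

*Proof* Put $\bar\mu_0:=\mu_0$ and $\pi_0:=1$. Let $\bar\eta_k:=\bar\mu_k$ if $\bar\mu_k<1$, and $\bar\eta_k:=\gamma$ otherwise. Define
$$\bar\mu_{k+1}:=\min\{\theta\bar\eta_k,1\},\qquad\pi_{k+1}:=(1-\bar\eta_k)\pi_k.$$
Then $\min\{\mu_0,\gamma\}\le\bar\eta_k<1$, and $\bar\mu_k=1$ infinitely often. Fix $n\ge1$ with $\bar\mu_{n+1}=1$ and $\pi_{n+1}\le1/4$. These numbers depend only on the parameters of the algorithm. Take
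$$T:=1,\qquad\bar\pi:=\tfrac12(\pi_n+\pi_{n+1}),\qquad g_*:=\tfrac\lambda2(t-u-\bar\pi).$$

For $g\in\mathcal G$ we have $\lambda^{-2}\|\nabla g-\nabla g_*\|^2<0.6$. Hence $g_*$ does not affect domination at points where $g_*\le0$. At the points $\pi_kE$ and $\pi_kW/(1-\rho)$ with $k\le n$, we have $g_*\ge c\lambda$ and $g=O(\lambda^2)$. So $g_*$ dominates at these points when $\rho$ is small.

We prove by induction that $\mu_k=\bar\mu_k$ and
$$x^k=P_{C_k}(E)\quad(0\le k\le n),\qquad\text{where }C_k:=C\cap\{t-u\le\pi_k\}.$$
Note first that $P_{C_k}(E)=\pi_kW/(1-\rho)$ for $1\le k\le n$. Indeed, write
$$E-\pi_kW/(1-\rho)=r_k(1,-1,0)+\nu,\qquad\nu\perp W.$$
Then $r_k=1-\pi_k+O(\rho)>0$, $u(\nu)>0$ and $v(\nu)=0$. Thus $\nu$ has negative inner product with $E-W$ and $V-W$, so it is normal to $C$ at the stated point.

Assume the claim for some $k\le n$. Then $F(x^k)=\frac L4(\pi_k-\bar\pi)(1,-1,0)$. For large $L$, the vector $x^k-\mu_kF(x^k)$ has negative inner product with $E$, $V$ and $W$. Hence $z^k=0$ and $e_k=x^k$, and the bounds in (E2) hold at $k$.

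If $\mu_k=1$, the first trial point is $0$, and it is rejected because $F(0)=0$. In either case the search comes to $(1-\bar\eta_k)x^k$. The right side of (3.1) is $O(1)$.

If $k<n$, the left side of (3.1) at this point is $\frac L4(\pi_{k+1}-\bar\pi)\pi_k$, so the point is accepted for large $L$. Then $C\cap H_k^1=C_{k+1}\subset C_k\subset H_k^2$, which completes the induction step.

If $k=n$, then $Y$ dominates at the trial point, and the left side of (3.1) is at least $s\pi_{n+1}^2/2$. The point is accepted if $s_1$ is large enough, and then $\mu_{n+1}=1$. Put $\tau_0:=Y(y^n)/\omega=\pi_{n+1}+O(\rho)$. Since $\tau_0E\in C_n\subset H_n^2$, (4.4) gives (E1). At all points in (E3) we have $t-u\le\pi_{n+1}+O(\rho)<\bar\pi$. Thus $g_*<0$ there, and (E3) holds. □

We can now prove the main lower bound.

**Theorem 4.1** *Fix the parameters of Algorithm 3.1. There are $c_3\in(0,1)$ and $\rho_0>0$ with the following property. For every $a\ge1$ and $0<\rho\le\rho_0$, there are an SFP and a point $x^0\in C\setminus\{0\}$ such that:*

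(1) *$C\subset\Re^3$ is a cone with three edges, $Q\subset\Re^4$ is an intersection of at most five halfspaces, $Ax=a(x,0)$, and $\Gamma=\{0\}$;*

(2) *$\operatorname{dist}(Ax,Q)\ge c_3a(\rho/a^2+\rho^2)^{1/2}\|x\|$ for all $x\in C$;*

(3) *$\|x^k\|\ge c_3R$ and $\|e(x^k,\mu_k)\|\ge c_3\rho R$ for all $k\le c_3a^4\rho^{-2}$.*

*Consequently, the lower bounds in (1.3) and (1.4) hold for all $a\ge1$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ depends only on the parameters.*

*Proof* Choose $L_0$ so that Example 4.2 and Lemma 4.3 apply for $L\ge L_0$ and small $\rho$. If $L<L_0$, use Example 4.1 and Lemma 4.2.

If $L\ge L_0$, use Example 4.2, where $s=\rho+L\beta^2\rho^2$. Should $s$ lie in $(s_0,s_1)$, carry out the construction with $(s_1/s_0)\rho$ in place of $\rho$. This makes $s\ge s_1$ and changes only the constants. Thus Lemma 4.2 or Lemma 4.3 supplies an entrance.

In all cases $\|d\|=O(\rho/L)$ and $\lambda^2\ge c(\rho/L+\rho^2)$. Statements (1)–(3) follow from (4.3) and Lemma 4.1.

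For (1.3), take $\rho=2\varepsilon/c_3$. For (1.4), take $\rho=4c_3^{-4}\min\{a^2\varepsilon^2,\varepsilon\}$. Then (2) and (3) give $\operatorname{dist}(Ax^k,Q)\ge2\varepsilon aR$ for all $k\le c\max\{\varepsilon^{-4},a^4\varepsilon^{-2}\}$. Both choices satisfy $\rho\le\rho_0$ if $\varepsilon_0$ is small. □

The loss occurs even on problems that are uniformly easy for the CQ algorithm.

**Corollary 4.1** *There are $c_4,c_5\in(0,1)$, depending only on the parameters of Algorithm 3.1, with the following property. For each $a\ge1$, there are a polyhedral SFP in $\Re^3$ with $\|A\|=a$ and $\Gamma=\{0\}$, and a common starting point $x^0\in C\setminus\{0\}$, for which (1.1) and Algorithm 3.1 satisfy*
$$\|\hat x^k\|\le(1-c_4)^k\|x^0\|\quad(k\ge0),\qquad\|x^k\|\ge c_5\|x^0\|\quad(0\le k\le c_5a^4).$$

*Proof* Take $\rho=\rho_0$ in Theorem 4.1. The second estimate is statement (3). By Lemma 2.1(2) and statement (2),
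$$\|\hat x^{k+1}\|^2\le\|\hat x^k-F(\hat x^k)/L\|^2\le\|\hat x^k\|^2-2f(\hat x^k)/L\le(1-c_3^2\rho_0^2)\|\hat x^k\|^2.$$
This is the usual argument for linear convergence under linear regularity; compare [11]. □

## 5 Some concluding remarks

For $\|A\|\ge1$ and small $\varepsilon$, Algorithm 3.1 meets its own stopping criterion after order $\|A\|^4\varepsilon^{-2}$ iterations in the worst case. No fixed choice of its parameters improves this order. The examples depend on $\|A\|$ and on the accuracy, so they do not describe the asymptotic rate on a single problem.

The loss comes from the shallow cuts that (3.1) accepts. Suppose that the line search is dropped and $H_k^1$ is replaced by
$$\{x\mid\langle x-x^k,F(x^k)\rangle\le-2f(x^k)\},$$
the halfspace behind the stepsize of López *et al.* [12]. By Lemma 2.1(2), it contains $\Gamma$ and forces $\|x^{k+1}-x^k\|\ge\operatorname{dist}(Ax^k,Q)/\|A\|$. By (3.2), the second criterion in (1.2) is then met within $\lceil\varepsilon^{-2}\rceil$ iterations, still without knowledge of $\|A\|$.

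We have not determined the joint order of $K_2(a,\varepsilon)$ for $1\ll a\ll1/\varepsilon$, where the two sides of (1.4) differ. We also have not treated the dependence on $a$ for $a<1$.

## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441-453 (2002)
3. Dang, Y, Xue, Z, Wang, B: Hybrid CQ projection algorithm with line-search process for the split feasibility problem. J. Inequal. Appl. (2016)
4. Iusem, AN, Svaiter, BF: A variant of Korpelevich's method for variational inequalities with a new search strategy. Optimization **42**, 309-321 (1997)
5. Solodov, MV, Svaiter, BF: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765-776 (1999)
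6. Haugazeau, Y: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
7. Nakajo, K, Takahashi, W: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. **279**, 372-379 (2003)
8. Pang, CHJ: First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247 (2015)
9. Beck, A: First-Order Methods in Optimization. SIAM, Philadelphia (2017)
10. Taylor, AB, Hendrickx, JM, Glineur, F: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307-345 (2017)
11. Cegielski, A, Reich, S, Zalas, R: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450 (2018)
12. López, G, Martín-Márquez, V, Wang, F, Xu, H-K: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
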